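# The cost of reproducible approximation for fixed point problems, variational inequality problems, and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many evaluations of a monotone Lipschitz operator a deterministic method needs if it must return a point with residual at most $\varepsilon$, and if starting points at distance at most $\delta$ must lead to answers at distance at most $K\delta$. The Hilbert space is infinite-dimensional, starting points lie within distance one of the solution set, $K\ge2$ is fixed, $\varepsilon$ is small, and $\log(1/\delta)\ge\log^3(1/\varepsilon)$. Up to a factor $O_K(\log^5(1/\varepsilon))$, the answer is $\varepsilon^{-2}\min\{\log(1/\delta),\varepsilon^{-2}\}$ for a common solution of a fixed point problem, a variational inequality and an equilibrium problem. It is $\varepsilon^{-1}\min\{\log(1/\delta),\varepsilon^{-1}\}$ for a variational inequality alone. The lower bounds require no linearity, continuity or measurability of the method.

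**MSC:** 47H05; 47H09; 65K15; 68Q25

**Keywords:** nonexpansive mapping; equilibrium problem; variational inequality; reproducibility; oracle complexity

## 1 Introduction

Models in mechanics, economics and optimization often impose several conditions on the same unknown. A standard formulation asks for a point that solves a fixed point problem, a variational inequality and an equilibrium problem [1, 2] simultaneously. Two kinds of estimate drive the analysis of methods for this task. One compares a run of the method with a solution, and the other compares two runs with each other. This paper determines, up to logarithms, what the second kind costs.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S:C\to C$ be nonexpansive, let $A:C\to H$ be monotone and $1$-Lipschitz, and let $F:C\times C\to\mathbb R$ satisfy conditions (H1)–(H4) of Section 2, with resolvents $T_r$. Write

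$$\mathrm{VI}(A,C)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \forall y\in C\},\qquad \mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\},$$

and assume that $\Omega=\mathrm{Fix}(S)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(F)$ is nonempty.

Nadezhkina and Takahashi [4] combined Korpelevich's extragradient step [3] with $S$ and proved weak convergence. Zeng and Yao [5] added an anchor. Yao, Liou, Zhu, Lo and Wu [6] then treated all three problems with the scheme

$$u_n=T_{r_n}x_n,\quad y_n=P_C(u_n-\lambda_nAu_n),\quad x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)SP_C(u_n-\lambda_nAy_n).$$

**Theorem 1.1** ([6]) *Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\limsup\beta_n<1$ and $\sup\lambda_n<1$, and that $\lambda_n,r_n$ stay away from zero. Then $x_n\to P_\Omega u$ if and only if $\|x_{n+1}-x_n\|\to0$.*

(The lower bounds on $\lambda_n,r_n$ are not listed in [6], but its proof uses them.)

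For inverse-strongly monotone $A$, a condition such as $\|x_{n+1}-x_n\|\to0$ is usually verified by comparing the run with its own shift, because the steps can be made nonexpansive. The extragradient step need not be nonexpansive [7]. This raises the question of what any method must pay to keep nearby runs together.

Sanz-Serna and Zygalakis [8] and Attia and Koren [9] showed that particular methods of convex minimization drive nearby runs apart. Ahn et al. [10] introduced *reproducibility*, whose optimal form requires that an initial error $\delta$ change the answer by $O(\delta)$. Zhang, Yang, Karbasi and He [11] achieved this for convex and convex-concave problems by solving a regularized problem to a precision tied to $\delta$. That multiplies the cost by a factor logarithmic in $1/\delta$. We know of no published lower bound on the number of evaluations that grows with $1/\delta$.

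We prove such a bound for monotone operators and all deterministic methods. Put $t=\varepsilon^{-1}$ for a variational inequality and $t=\varepsilon^{-2}$ for the common problem. Under the assumptions stated in the abstract, Theorem 3.2 shows that the cost is

$$t\,\min\{\log(1/\delta),\,t\}$$

up to a factor $O_K(\log^5t)$. Thus each further digit of reproducibility costs about $t$ evaluations, until the total reaches about $t^2$. For inverse-strongly monotone operators there is no dependence on $\delta$ (Remark 4.4).

The proof first reduces an arbitrary method to a linear recursion, using a resisting oracle [12] and random embeddings as in [13]. Duality then turns reproducibility into a quadratic inequality, in the spirit of algebraic stability [14] and performance estimation [15]. The main new step is Lemma 2.5. It shows that the inequality requires work at every scale down to $\delta$, and that different scales can share very little of this work.

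## 2 Preliminaries

We assume the following of $F$.

(H1) $F(x,x)=0$.

(H2) $F(x,y)+F(y,x)\le0$.

(H3) $\limsup_{s\downarrow0}F(sz+(1-s)x,y)\le F(x,y)$.

(H4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([2]) *For $r>0$ and $x\in H$ there is a unique $z=T_rx\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $\mathrm{Fix}(T_r)=\mathrm{EP}(F)$.*

Hence the $3$-Lipschitz function

$$\mathrm{res}(x)=\max\{\|x-Sx\|,\ \|x-T_1x\|,\ \|x-P_C(x-Ax)\|\}$$

vanishes exactly on $\Omega$.

A *method with $N$ evaluations* knows $C,S,F$ completely. From $u\in C$ it computes points

$$z_i=\psi_i(u,Az_1,\dots,Az_{i-1})\in C,\qquad 1\le i\le N+1,$$

and returns $\mathcal Mu=z_{N+1}$. The functions $\psi_i$ are arbitrary. We consider two requirements, for every instance and all $u,u'\in C$ within distance $1$ of $\Omega$:

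$$\mathrm{res}(\mathcal Mu)\le\varepsilon,\tag{2.1}$$

$$\|u-u'\|\le\delta\ \Longrightarrow\ \|\mathcal Mu-\mathcal Mu'\|\le K\delta.\tag{2.2}$$

Problem (P1) is the case $S=I$, $F=0$. Problem (P2) is the general case. Let $N_j(\varepsilon,\delta,K)$ be the least $N$ for which some method for (P$j$) satisfies (2.1) and (2.2).

Constants in $O(\cdot)$ are absolute. We write $s_j(Z)$ for singular values and $\|Z\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**Lemma 2.2** *For an operator $Z$ on a Euclidean space and an integer $B\ge2$,*
$$\prod_j\big(1+2^Bs_j(Z^B)\big)\le\exp\big(2B\|Z\|_{\rm HS}^2\big).$$

*Proof* Horn's inequality gives $\prod_{j\le k}s_j(Z^B)\le\prod_{j\le k}s_j(Z)^B$ for every $k$. The function $x\mapsto\log(1+2^Be^x)$ is increasing and convex. By majorization [16], the left side is at most $\prod_j(1+(2s_j(Z))^B)\le\prod_j(1+4s_j(Z)^2)^{B/2}$. □

**Lemma 2.3** *Let $A,A'$ be $\beta$-strongly monotone, $k$-Lipschitz mappings of a Hilbert space into itself, and let $0<\gamma<\beta$. In each case below there is a $(\beta-\gamma)$-strongly monotone, $(k+\gamma)$-Lipschitz mapping $\tilde A$ as described.*

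(i) *If $Ap=A'p$ and $r>0$, then $\tilde A=A'$ near $p$ and $\tilde A=A$ outside the ball $B(p,r)$.*

(ii) *If $r>\|A0-A'0\|$, then $\tilde A=A$ on $B(0,r)$ and $\tilde A=A'$ outside $B(0,r')$, where $r'$ depends only on $r,k,\gamma$.*

*Proof* In (ii) put $p=0$. Set $\tilde A=A+\theta\,(A'-A)$, where $\theta$ passes between $0$ and $1$ as an affine function of $\log\|z-p\|$ on an interval of length $2(2k+1)/\gamma$, and is constant on either side. The interval ends at $\log r$ in (i) and begins there in (ii).

Where $\theta$ varies, $\|A'z-Az\|\le(2k+1)\|z-p\|$. So, locally, an increment of $\tilde A$ is a convex combination of increments of $A$ and $A'$, up to an error of at most $\gamma$ times the displacement. Subdividing segments gives the global inequalities. □

**Lemma 2.4** *For every Euclidean space $X$ there is an $O(1)$-Lipschitz mapping $J:X^3\to X$ such that $J(\cdot,a,b)$ is odd and monotone, and $J(a,a,b)=b$ whenever $\langle a,b\rangle\ge0$ and $\|b\|\le\|a\|$.*

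*Proof* Let $\Pi_k$ be the projection onto the ball $B(0,k\|a\|)$ and put $b'=\Pi_1b$. For $a\ne0$ define

$$\alpha=\frac{\max\{\langle a,b'\rangle,0\}}{\|a\|^2},\qquad J_0\xi=\frac{\langle a,\xi\rangle b'-\langle b',\xi\rangle a}{\|a\|^2},\qquad J(\xi,a,b)=(\alpha I+J_0)\Pi_2\xi+2(\xi-\Pi_1\xi).$$

This extends continuously by $J(\xi,0,b)=2\xi$. Oddness and the value at $\xi=a$ are immediate.

The operator $J_0$ is skew and has norm at most $1$. Hence $J(\cdot,a,b)$ is monotone on $B(0,2\|a\|)$. Outside that ball the derivative of $2(I-\Pi_1)$ is at least $I$, which compensates for $J_0\Pi_2$. So $J(\cdot,a,b)$ is monotone everywhere.

Finally, $\alpha I+J_0$ is bounded and locally $O(1/\|a\|)$-Lipschitz in $(a,b)$, while $\|\Pi_2\xi\|\le2\|a\|$. This gives the Lipschitz bound. □

In the next lemma, vectors $\tau\in\mathbb R^n$ are functions on a metric space $(\{1,\dots,n\},d)$, with Lipschitz constant $\mathrm{Lip}\,\tau$. For weights $w$ we write $\langle\tau,\tau'\rangle_w=\sum w_i\tau_i\tau_i'$ and $w(a)=\sum_{i\in a}w_i$.

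**Lemma 2.5** *Let $\Gamma\ge n$ exceed a sufficiently large absolute constant. Let $Q$ be an integer with $2\log_2\Gamma\le Q\le\Gamma$, and let $0<\Delta\le\Gamma^{-20(Q+2)}$. Let $\rho$ be a positive $1$-Lipschitz function, and let $0<w_i\le\rho_i^{-2}$ and $0\le\mu_i\le w_i$. Suppose that a strictly lower triangular matrix $V$, a linear functional $o$ and a Euclidean norm $\|\cdot\|_*$ satisfy, for all $\tau$,*

(a) $\Gamma^{-1}\mathrm{Lip}\,\tau\le\|\tau\|_*\le\Gamma\big(\mathrm{Lip}\,\tau+\max_i|\tau_i|/\rho_i\big)$;

(b) $\langle V\tau,\tau\rangle_*\ge-\|\tau\|_*^2$;

(c) $o(\tau)^2\le\langle V\tau,\tau\rangle_w+\|\tau\|_\mu^2+\Delta^2\|\tau\|_*^2$.

*Then every $\bar\tau$ with $\mathrm{Lip}\,\bar\tau\le\Gamma$ and $|\bar\tau|\le\Gamma\rho$ satisfies*

$$|o(\bar\tau)|\le O(\sqrt n\log\Gamma)\,\|\bar\tau\|_\mu+O\big(\sqrt{n/Q}\,\log^2\Gamma\big)\,\|\bar\tau\|_w+\Gamma^{-1}.$$

*Proof* **Step 1: a decomposition of $V$.** Put $\|\tau\|_W^2=\|\tau\|_w^2+\Delta^2\|\tau\|_*^2$. By (b) and (c),

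$$0\le o(\tau)^2\le\langle V\tau,\tau\rangle_W+2\|\tau\|_W^2.$$

Sum this over a $W$-orthonormal basis and use $\operatorname{tr}V=0$. We get $o=\langle g,\cdot\rangle_W$ with $\|g\|_W^2\le2n$. Therefore

$$\|g\|_w^2\le2n,\qquad|o(\tau)-\langle g,\tau\rangle_w|\le\sqrt{2n}\,\Delta\|\tau\|_*.\tag{2.3}$$

For $0<\sigma\le1/4$ let $Z_\sigma=\sigma V(I+\sigma V)^{-1}$. In each of the norms $\|\cdot\|_*$ and $\|\cdot\|_W$,

$$\|Z_\sigma\|\le1,\qquad\|Z_\sigma\|_{\rm HS}^2\le8\sigma n.\tag{2.4}$$

To see this, put $x=Z_\sigma\tau$ and $y=\tau-x$. Then $x=\sigma Vy$, so $\langle x,y\rangle\ge-2\sigma\|y\|^2$. This gives $\|x\|\le\|\tau\|$, hence $\|y\|\le2\|\tau\|$ and $\|x\|^2\le\langle x,\tau\rangle+8\sigma\|\tau\|^2$. Now sum over an orthonormal basis and use $\operatorname{tr}Z_\sigma=0$.

With $\sigma_0=1/(32n)$, (2.4) gives $\|Z_{\sigma_0}\|_*\le1/2$, so $\|V\|_*\le32n$.

Let $B=\lceil40\log_2\Gamma\rceil$. We have $V(I-Z_\sigma)=Z_\sigma/\sigma$ and $\frac d{d\sigma}(VZ_\sigma^{B-1})=(B-1)Z_\sigma^B/\sigma^2$. Hence

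$$V=4\sum_{j=1}^{B-1}Z_{1/4}^j+(B-1)\int_0^{1/4}Z_\sigma^B\,\frac{d\sigma}{\sigma^2}.\tag{2.5}$$

**Step 2: cells.** For $0\le s\le Q+1$ put $r_s=\Gamma^{-20(s+1)}$. Join $i$ and $j$ when $d(i,j)\le r_s\max\{\rho_i,\rho_j\}$, and call the connected components the *cells of level $s$*. These partitions are nested. We always regard a cell together with its level.

For a cell $a$ of level $s$, write $r_a=r_s$ and $\rho_a=\max_a\rho$. Then $\rho\ge\rho_a/2$ on $a$, the diameter of $a$ is at most $nr_a\rho_a$, and $w(a)\rho_a^2\le4n$.

Call $i$ *heavy* if $w_i\rho_i^2\ge\Gamma^{-8}$. Call a cell *heavy* if it contains a heavy point and its level lies in $[1,Q]$. There are at most $\Gamma^2$ heavy cells. Since $\mathrm{Lip}\,1_a\le2/(r_a\rho_a)$, condition (a) shows that $\chi_a=1_a/\sqrt{w(a)}$ satisfies

$$\|\chi_a\|_*\le\Gamma^6/r_a,\qquad\Delta\|\chi_a\|_*\le\Gamma^{-14}\qquad(a\text{ heavy}).\tag{2.6}$$

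Let $v$ be supported in a heavy cell of level $s$, with $\|v\|_w\le1$, and let $|s'-s|\le1$. Suppose that $\tau$ has a zero in every cell of level $s'$ that meets the support of $v$. The bounds on diameters and weights then give

$$|\langle\tau,v\rangle_w|\le\Gamma^2r_{s'}\,\mathrm{Lip}\,\tau\le\Gamma^3r_{s'}\|\tau\|_*.\tag{2.7}$$

**Step 3: an interval of indices serves few cells, at all levels together.** Let $E_c=\{\tau:\tau_i=0\text{ for }i\le c\}$. Fix integers $0\le c<c'\le n$, and let $\mathcal C$ be a family of heavy cells contained in $(c,n]$.

For each $a\in\mathcal C$, of level $s$, let $v_a$ be supported in $a$ with $\|v_a\|_w\le1$. Assume that the functional $\nu_a=\langle\cdot,v_a\rangle_w$ has $*$-norm at most $\Gamma^3r_{s-1}$ on $E_c$ and at most $\Gamma^3r_{s+1}$ on $E_{c'}$. We claim that

$$\sum_{a\in\mathcal C}|\nu_a(V\chi_a)|=O\big((c'-c)\log^2\Gamma\big).\tag{2.8}$$

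Let $Z$ be $Z_\sigma^B$, or $Z_\sigma^j$ with $\sigma=1/4$ and $1\le j<B$. Let $\Pi$ be the $*$-orthogonal projection onto $E_c\ominus E_{c'}$. Define two matrices indexed by $\mathcal C$:

$$\Theta_{ab}=\frac{r_b}{r_a}\,\nu_a(\Pi Z\Pi\chi_b),\qquad\Theta'_{ab}=\begin{cases}\dfrac{r_b}{r_a}\,\nu_a(Z\chi_b),&r_b\ge r_a,\\0,&r_b<r_a.\end{cases}$$

Both $E_c$ and $E_{c'}$ are invariant under $Z$. Hence $Z\chi_b-\Pi Z\Pi\chi_b$ is the projection of $Z\chi_b$ onto $E_{c'}$. By (2.4) and (2.6), deleting the two factors $\Pi$ changes $\Theta_{ab}$ by at most $\Gamma^{-11}$. Also $|\nu_a(Z\chi_b)|\le\|\chi_b\|_W\le2$, so the entries discarded in $\Theta'$ have size at most $2\Gamma^{-20}$. Thus

$$\|\Theta-\Theta'\|\le\Gamma^{-8}.$$

The matrix $\Theta$ factors through $\Pi Z\Pi$, with outer factors of norms at most $\Gamma^{24}$ and $\Gamma^7$. Consequently

$$s_j(\Theta')\le\Gamma^{-8}\big(1+2^Bs_j(\Pi Z\Pi)\big).$$

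The matrix $\Theta'$ is block triangular, with one diagonal block for each level. These blocks have norm at most $2$, because cells of one level are disjoint, $Z$ is a $W$-contraction, and (2.6) holds.

Let $p$ be the total number of singular values of the diagonal blocks that exceed $\Gamma^{-4}$. Compressing $\Theta'$ to the corresponding singular vectors gives a block triangular $p\times p$ matrix whose determinant has modulus at least $\Gamma^{-4p}$. Therefore

$$\Gamma^{4p}\le\prod_j\big(1+2^Bs_j(\Pi Z\Pi)\big).$$

The compression of $V$ to $E_c\ominus E_{c'}$ is nilpotent and satisfies (b), and this compression respects products of polynomials in $V$. So (2.4) holds for it with $c'-c$ in place of $n$. For $Z=Z_\sigma^B$, Lemma 2.2 now gives $p=O(\sigma(c'-c))$. For $Z=Z_{1/4}^j$ the same bound follows, since $\Pi Z\Pi$ is a contraction of rank at most $c'-c$.

The absolute diagonal sum of a matrix is at most the sum of its singular values. Applying this to the diagonal blocks, we get

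$$\sum_{a\in\mathcal C}|\nu_a(Z\chi_a)|\le2p+\Gamma^{-2}=O(\sigma(c'-c))+\Gamma^{-2}.$$

Use this in (2.5) for the finite sum and for $\sigma\ge\sigma_0$. For $\sigma<\sigma_0$, (2.4) gives $\|Z_\sigma^B\|_W\le(8\sigma n)^22^{4-B}$, so that part contributes at most $1$. This proves (2.8).

**Step 4: assigning cells to intervals.** Let $n_s(i)$ be the least element of the cell of level $s$ containing $i$. It is nondecreasing in $s$. Call a level $s\in[1,Q]$ *good for $i$* if

$$n_{s+1}(i)-n_s(i)\le2\big(n_s(i)-n_{s-1}(i)\big).$$

Put $D=\lceil\log_2(\Gamma+1)\rceil$. Any $D$ consecutive levels include one that is good for $i$. Otherwise the gaps would more than double $D$ times and reach $2^D-1\ge n$.

For a heavy cell $a$ of level $s$, let $a'$ be the set of its points for which $s$ is good, and put

$$\theta_a=w(a')/w(a),\qquad h_a=\langle V\chi_a,\chi_a\rangle_w,\qquad v_a=1_{a'}/\sqrt{w(a)}.$$

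We claim that

$$\sum_{a\text{ heavy}}\theta_a|h_a|=O(n\log^3\Gamma).\tag{2.9}$$

Write $\theta_ah_a=\langle V\chi_a,v_a\rangle_w+\langle V\chi_a,\theta_a\chi_a-v_a\rangle_w$. The vector $\theta_a\chi_a-v_a$ has $w$-norm at most $1$ and is $w$-orthogonal to constants. After subtracting a constant from $\tau$, we may apply (2.7) to it with $s'=s$. By (2.8) with $c=0$ and $c'=n$, the second terms contribute $O(n\log^2\Gamma)$.

For the first terms, note that $n_{s-1}$ and $n_s$ are constant on $a$. If they are equal, then $n_{s+1}=n_s$ on $a'$, and $V\chi_a$ vanishes at $n_s$. By (2.6) and (2.7), $|\langle V\chi_a,v_a\rangle_w|\le32\Gamma^{-10}$ in this case.

Otherwise choose $k$ with $2^k\le n_s-n_{s-1}<2^{k+1}$. Choose a multiple $c$ of $2^k$ in $[n_{s-1},n_s)$, and put $c'=\min\{n,c+6\cdot2^k\}$. Then $a\subset(c,n]$ and $n_{s+1}\le c'$ on $a'$. So (2.7), with $s'=s\pm1$, verifies the hypotheses of Step 3 for $(c,c']$. The intervals of this form have total length $O(n\log\Gamma)$. Summing (2.8) over them proves (2.9).

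**Step 5: conclusion.** Let $g_s$ be the $w$-average of $g$ on the cells of level $s$. The differences $g_{s+1}-g_s$ are orthogonal, so $\sum_s\|g_{s+1}-g_s\|_w^2\le2n$. By this and (2.9), some set $\mathcal S\subset[1,Q]$ of $D$ consecutive levels satisfies

$$\sum_{s\in\mathcal S}\Big(\sum_{a\text{ heavy, of level }s}\theta_a|h_a|+D\|g_{s+1}-g_s\|_w^2\Big)=O\Big(\frac{n\log^4\Gamma}Q\Big).\tag{2.10}$$

Let $s_0=\min\mathcal S$. On any cell $a$ of positive level, the oscillation of $\bar\tau$ is at most $\Gamma^{-30}/\sqrt{w(a)}$. The points that are not heavy contribute at most $\Gamma^{-5}$ to $\|\bar\tau\|_w^2$. Hence (2.3) gives

$$|o(\bar\tau)|\le\sum_{i\text{ heavy}}w_i|\bar\tau_i|\,|g_{s_0}(i)|+\tfrac12\Gamma^{-1}.$$

For each heavy $i$ choose a good level $s(i)\in\mathcal S$, and let $a(i)$ be its cell at that level. By Cauchy–Schwarz and (2.10), replacing $g_{s_0}(i)$ by $g_{s(i)}(i)$ changes the sum by $O(\sqrt{n/Q}\log^2\Gamma)\|\bar\tau\|_w$. For $a=a(i)$, condition (c), (2.3) and (2.6) give

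$$w(a)\,g_{s(i)}(i)^2=\langle g,\chi_a\rangle_w^2\le2|h_a|+\Gamma^{-26}+2\mu(a)/w(a).$$

By Cauchy–Schwarz and (2.10), the first two terms on the right contribute $O(\sqrt{n/Q}\log^2\Gamma)\|\bar\tau\|_w$ to the sum. The last contributes at most

$$\sqrt2\sum_{i\text{ heavy}}\frac{w_i}{w(a(i))}\,|\bar\tau_i|\sqrt{\mu(a(i))}\le\sqrt2\,D\big(\sqrt n\,\|\bar\tau\|_\mu+n\Gamma^{-30}\big),$$

because $|\bar\tau_i|\sqrt{\mu(a)}\le\|\bar\tau1_a\|_\mu+\Gamma^{-30}$ for $i\in a$. The lemma follows. □

## 3 Main results

The upper bound comes from the following algorithm. The use of regularization for reproducibility is due to [11].

**Algorithm 3.1** Fix $\alpha\in(0,1]$. For (P1) put $\mathbf C=C$, $\mathbf A=A$ and $\mathbf u=u$. For (P2) put $\mathbf C=C\times C$, $\mathbf u=(u,u)$ and

$$\mathbf A(x,y)=\big((x-Sx)+(x-T_1x)+(x-y),\ Ay+(y-x)\big).$$

Let $\mathbf B\mathbf x=\mathbf A\mathbf x+\alpha(\mathbf x-\mathbf u)$. Starting from $\mathbf x_0=\mathbf u$, iterate either

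$$\mathbf y_k=P_{\mathbf C}(\mathbf x_k-\tfrac1{12}\mathbf B\mathbf x_k),\qquad\mathbf x_{k+1}=P_{\mathbf C}(\mathbf x_k-\tfrac1{12}\mathbf B\mathbf y_k),\tag{3.1}$$

or

$$\mathbf x_{k+1}=P_{\mathbf C}(\mathbf x_k-\tfrac\alpha{36}\mathbf B\mathbf x_k).\tag{3.2}$$

For (P1) return the last iterate. For (P2) return the mean of its two components.

We now show that no deterministic method does much better.

**Theorem 3.2** *There are absolute constants $c_1,c_2>0$ with the following property. Let $H$ be infinite-dimensional, let $K\ge2$, and let $\varepsilon>0$ be sufficiently small in terms of $K$. Suppose that $\log(1/\delta)\ge\log^3(1/\varepsilon)$. Then, for $j=1,2$ and $t=\varepsilon^{-j}$,*

$$\frac{c_1}{K^2}\min\Big\{\frac{t\log(1/\delta)}{\log^5t},\ \frac{t^2}{\log^2t}\Big\}\ \le\ N_j(\varepsilon,\delta,K)\ \le\ c_2\min\big\{t\log(1/\delta),\ t^2\log t\big\}.$$

*Algorithm 3.1 attains the upper bound even if evaluations of $S$, $T_1$ and $P_C$ are also counted.*

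*Proof of the upper bound* The operator $\mathbf B$ is $\alpha$-strongly monotone and $6$-Lipschitz. Its variational inequality on $\mathbf C$ has a unique solution $\mathbf q$, which is a nonexpansive function of $\mathbf u$.

Take $p\in\Omega$ with $\|u-p\|\le1$, and let $\mathbf p$ be $p$ or $(p,p)$. Then $\mathbf p\in\mathrm{VI}(\mathbf A,\mathbf C)$, so

$$0\le\langle\mathbf A\mathbf q,\mathbf q-\mathbf p\rangle\le\alpha\langle\mathbf u-\mathbf q,\mathbf q-\mathbf p\rangle\le\alpha/2,\qquad\|\mathbf q-\mathbf u\|\le\sqrt2.$$

For (P1), the identity $\mathbf q=P_C(\mathbf q-\mathbf B\mathbf q)$ gives $\mathrm{res}(\mathbf q)=O(\alpha)$. For (P2), with $\mathbf q=(x,y)$, the display gives

$$\tfrac12\|x-Sx\|^2+\|x-T_1x\|^2+\|x-y\|^2\le\alpha/2.$$

Also $y=P_C(y-Ay-(y-x)-\alpha(y-u))$. Hence $\mathrm{res}((x+y)/2)=O(\sqrt\alpha)$. In both cases, taking $\alpha$ to be a small constant multiple of $1/t$ makes the residual at most $\varepsilon/2$.

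For (3.1), the usual extragradient estimate ([6], (3.2)–(3.6), with the strong monotonicity term retained) reads

$$\|\mathbf x_{k+1}-\mathbf q\|^2\le\|\mathbf x_k-\mathbf q\|^2-\tfrac34\|\mathbf x_k-\mathbf y_k\|^2-\tfrac\alpha6\|\mathbf y_k-\mathbf q\|^2\le(1-\tfrac\alpha{12})\|\mathbf x_k-\mathbf q\|^2.$$

After $O(t\log(1/\delta))$ steps the error is at most $\delta/6\le\varepsilon/6$. This gives (2.1) and (2.2).

A step of (3.2) contracts by the factor $1-\alpha^2/72$ and is $(\alpha^2/36)$-Lipschitz in $\mathbf u$. By induction every iterate is $2$-Lipschitz in $\mathbf u$, so (2.2) holds for all $\delta$. After $O(t^2\log t)$ steps, (2.1) holds too. □

*Proof of the lower bound* Write $H=Y\oplus Y^\perp$ with both summands infinite-dimensional. Take $C=H$ and $F=0$. Take $S=I$ for (P1) and $S=P_Y$ for (P2). Consider a method that satisfies (2.1) and (2.2). We may assume that $N\le t^2$ and that $t\ge K$ is large.

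The operators constructed below are $k_0$-Lipschitz for an absolute constant $k_0\ge2$. Apply the method to $A/k_0$, absorb this scaling into the $\psi_i$, and put $\varepsilon'=k_0\varepsilon$. Accuracy then gives $\|A\mathcal Mu\|\le\varepsilon'$ and, for (P2), $\mathrm{dist}(\mathcal Mu,Y)\le\varepsilon'$. Set

$$M=t^3,\qquad\beta=M^{-4},\qquad\eta=M^{-5},\qquad m=\begin{cases}8\varepsilon'&\text{for (P1)},\\(24\varepsilon')^2&\text{for (P2)}.\end{cases}$$

Thus $m\asymp1/t$ and $m\le1/2$.

**Step 1: a model run.** Let $\mathcal P$ be the space of real polynomials in $\zeta$ of degree at most $N+1$, with the monomials orthonormal. Multiplication by $\zeta$ is followed by truncation, so it is a contraction. Let

$$X=X_1\oplus X_2,\qquad X_1=\mathbb R\oplus\mathcal P\oplus\mathcal P\oplus\mathcal P^{N+1},\qquad X_2=\mathbb R,$$

and let $P_1$ be the projection onto $X_1$. Define

$$L(v,p,q,\pi,v')=\big(mv,\ (1-\zeta)p,\ (1-\zeta)q,\ (1-\zeta)\pi,\ v'-\sqrt m\,v\big),$$

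$$x^*=(0,0,M^4,0,0),\qquad x^\circ=(\tfrac12,\tfrac12,M^4,0,0).$$

The operator $L$ is monotone and $\|L\|\le2$. We identify $\mathbb R^{N+1}$, with basis $e_i$, with the constant polynomials in the $\pi$-component.

For each $d$, fix $d$-dimensional subspaces of $Y$ and $Y^\perp$. Let $G:X\to H$ map $X_1$ and $X_2$ into these subspaces, respectively, with independent Gaussian entries of mean $0$ and variance $1/d$. Then $G^*G\to I$ in probability as $d\to\infty$.

Call a subspace *split* if it is the sum of a subspace of $X_1$ and a subspace of $X_2$. If $z$ is a measurable function of the restriction of $G$ to a split subspace $X'$, then independence and Chebyshev's inequality give

$$\Pr\big(\|P_{X'^\perp}G^*z\|>d^{-1/4}\|z\|\big)\to0.\tag{3.3}$$

Let $[\,\cdot\,]$ denote Borel rounding, within distance $1/d$, to a countable set, with $[0]=0$.

We define labels $y_i\in X\cup\{\infty\}$ and vectors $\Phi_i\in X$ for $1\le i\le N+1$ by induction. Given the earlier ones, put

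$$z_i=\psi_i\big([Gx^\circ],\ z_1+[G\Phi_1],\ \dots,\ z_{i-1}+[G\Phi_{i-1}]\big).\tag{3.4}$$

The rounding makes $z_i$ measurable. Regard $\Xi_i=(G^*z_i,\|z_i\|)$ as a point of the one-point compactification of $X\times\mathbb R$. Choose a point $\xi_i$ of that space so that

$$\limsup_{d\to\infty}\Pr\big((\Xi_1,\dots,\Xi_i)\in\mathcal O\big)>0\quad\text{for every neighborhood }\mathcal O\text{ of }(\xi_1,\dots,\xi_i).\tag{3.5}$$

Such a point exists, since otherwise a finite cover would contradict (3.5) for $i-1$. If $\xi_i=\infty$, put $y_i=\infty$ and $\Phi_i=0$. Otherwise let $y_i$ be the $X$-component of $\xi_i$.

To each finite label we attach a vector $\omega_i\in\mathrm{span}(e_1,\dots,e_i)$, starting from $y_0=x^*$ and $\omega_0=0$. We maintain

$$\|\omega_i-\omega_l\|^2\le i\eta^2\|y_i-y_l\|^2\qquad(l<i,\ y_l\ne\infty).\tag{3.6}$$

The construction follows a standard proof of Kirszbraun's theorem [17]. For a probability vector $\theta$ on these indices $l$, put $\bar\omega=\sum\theta_l\omega_l$ and $D_i^2=\sum\theta_l\|y_i-y_l\|^2$. Choose $\theta$ to maximize

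$$\sum\theta_l\|\omega_l-\bar\omega\|^2-i\eta^2D_i^2.$$

By the earlier cases of (3.6), the variance here is at most $(i-1)\eta^2D_i^2$. The first-order optimality condition therefore gives $\|\omega_l-\bar\omega\|^2-i\eta^2\|y_i-y_l\|^2\le-\eta^2D_i^2$ for every $l$. Hence

$$\omega_i=\bar\omega+\eta D_ie_i\tag{3.7}$$

satisfies (3.6). To complete the induction, put

$$\Psi_i=(\beta I+L)(y_i-x^*)+\omega_i,\qquad\Phi_i=\Psi_i-y_i,\qquad f_i=\Psi_i-\beta y_i.$$

By Kirszbraun's theorem, $y_i\mapsto\omega_i$ extends to a $(\beta/2)$-Lipschitz mapping $\omega$ on $X$. Thus $\Psi(y)=(\beta I+L)(y-x^*)+\omega(y)$ is $(\beta/2)$-strongly monotone and $3$-Lipschitz, with $\Psi(x^*)=0$ and $\Psi(y_i)=\Psi_i$.

The point $z_i$ depends only on the restriction of $G$ to $\mathrm{span}(x^\circ,P_1\Phi_1,\dots,P_1\Phi_{i-1})\oplus X_2$. By (3.3), (3.5) and induction, every finite label has a representation

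$$P_1y_i=a_ix^\circ-\sum_{l<i}V_{il}P_1f_l.\tag{3.8}$$

Here the sum runs over first occurrences of finite labels with $l\ge1$. In particular, the polynomial components of $y_i$ have degree less than $i$, so truncation never occurs.

Write $y_i=(v_i,p_i,q_i,\pi_i,v_i')$ and $\zeta_0=1+\beta$. Evaluating (3.8) at $\zeta=1$ and at $\zeta=\zeta_0$ gives, by induction,

$$2p_i(1)=a_i,\qquad q_i(\zeta_0)=2M^4p_i(\zeta_0).\tag{3.9}$$

Hence $y_i\ne x^*$ for $i\ge1$.

**Step 2: two copies of the model run occur for one operator.** Let $\mathcal K$ be the set of positive semidefinite operators $\Sigma$ on $X$ that vanish on $X_2$ and satisfy $\operatorname{tr}\Sigma\le M^{-10}$ and $\langle\Sigma x^\circ,x^\circ\rangle\le\delta^2/16$. Suppose that $\Sigma\in\mathcal K$ and that

$$\langle\Sigma f_i,y_i\rangle\ge0,\qquad\langle\Sigma f_i,f_i\rangle\le\langle\Sigma y_i,y_i\rangle\qquad(1\le i\le N,\ y_i\ne\infty).\tag{3.10}$$

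We show that $y_{N+1}$ is finite and that

$$\|\Psi_{N+1}\|\le\varepsilon',\qquad|v'_{N+1}|\le\varepsilon'\ \text{ for (P2)},\qquad\langle\Sigma y_{N+1},y_{N+1}\rangle\le K^2\delta^2/4.\tag{3.11}$$

Put $R=\Sigma^{1/2}$, $R'=(I-\Sigma)^{1/2}$ and $\hat X=X\oplus X_1$. The new summand is counted with the first block. Define isometries $\iota_\pm y=(R'y,\pm Ry)$ and, with $J$ from Lemma 2.4,

$$\hat\Psi(R'y,\xi)=\Big(R'\Psi(y),\ \beta\xi+J\big(\xi,\,Ry,\,R(\Psi(y)-\beta y)\big)\Big).$$

This mapping is $O(1)$-Lipschitz. For increments $\Delta y,\Delta\xi$, its monotonicity pairing is at least

$$(\beta/2-3M^{-10})\|\Delta y\|^2+\beta\|\Delta\xi\|^2-O(M^{-5})\|\Delta y\|\|\Delta\xi\|.$$

So it is $(\beta/4)$-strongly monotone. It vanishes at $\hat x=(R'x^*,0)$, and $\|\iota_\pm x^\circ-\hat x\|<1$. By (3.10),

$$\hat\Psi(\iota_\pm y_i)=\iota_\pm\Psi_i\tag{3.12}$$

for finite labels with $i\le N$. If $\Sigma=0$, this also holds for a finite label $y_{N+1}$.

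Let $\mathcal Q$ be the finite set of points $\iota_\pm y_i$ with $i\ge1$. It does not contain $\hat x$. By Lemma 2.3(i), we can modify $\hat\Psi$ so that $\hat\Psi-I$ is constant on $B(x,r)$ for each $x\in\mathcal Q$. We keep its values on $\mathcal Q\cup\{\hat x\}$, its strong monotonicity and an absolute Lipschitz bound. Take $r$ so small that these balls are disjoint and miss $\hat x$.

Let $\hat G:\hat X\to H$ be a block Gaussian operator as before. Each of $\hat G\iota_\pm$ has the law of $G$. Since $\iota_+^*\iota_-=I-2\Sigma$, their joint law is that of

$$G_0(I-2\Sigma)^{1/2}+G_\pm(2\Sigma)^{1/2},$$

where $G_0,G_+,G_-$ are independent copies of $G$. These two operators are conditionally independent and identically distributed given $G_0$. By Jensen's inequality, an event of probability $p$ for $G$ occurs for both with probability at least $p^2$.

Let $u_\pm=[\hat G\iota_\pm x^\circ]$, and let $z_i^\pm$ be given by (3.4) with $\hat G\iota_\pm$ in place of $G$. Let $U=\hat G(\hat G^*\hat G)^{-1/2}$. This is an isometry that respects the two blocks, and $\|U-\hat G\|\to0$ in probability.

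Fix a small $\gamma>0$. Apply the preceding observation to (3.5), and apply (3.3) to the subspaces $\iota_\pm X$. For some large $d$ we obtain an outcome with the following properties.

- $\|u_\pm-U\iota_\pm x^\circ\|<\gamma$.
- If $y_i$ is finite, then $\|U^*z_i^\pm-\iota_\pm y_i\|<\gamma$ and $\|z_i^\pm\|\le r_1$, where $r_1$ does not depend on $\gamma$.
- If $y_i=\infty$, then $\|z_i^\pm\|>1/\gamma$.
- For $x\in\mathcal Q$, the vector $b_x=[\hat G(\hat\Psi x-x)]-U(\hat\Psi x-x)$ has norm less than $\gamma$.

Choose a Lipschitz function $\phi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,r/2]$ and to $0$ on $[r,\infty)$. Define

$$A_0z=z+U(\hat\Psi-I)(U^*z)+\sum_{x\in\mathcal Q}\phi(\|U^*z-x\|)\,b_x.$$

Without the last sum this is $U\hat\Psi U^*+(I-UU^*)$. So for small $\gamma$ it is strongly monotone, uniformly in $\gamma$, and $O(1)$-Lipschitz.

By Lemma 2.3(ii), there is a monotone $k_0$-Lipschitz operator $A$ that equals $A_0$ on $B(0,r_1+\|\hat x\|+1)$ and equals the identity outside a ball whose radius does not depend on $\gamma$. For small $\gamma$, (3.12) gives

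$$Az_i^\pm=z_i^\pm+[\hat G\iota_\pm\Phi_i]\qquad(i\le N).\tag{3.13}$$

Thus the $z_i^\pm$ are exactly the points that the method computes for $A$ from $u_\pm$. Moreover $U\hat x\in Y$ is a zero of $A$ within distance $1$ of $u_\pm$, and $\|u_+-u_-\|\le\delta$.

First take $\Sigma=0$, so that (3.13) also holds for $i=N+1$. If $y_{N+1}=\infty$, then $\|Az_{N+1}^+\|>1/\gamma$, which contradicts accuracy. So $y_{N+1}$ is finite, and letting $\gamma\to0$ gives the first two assertions of (3.11).

For general $\Sigma$, (2.2) gives $2\|Ry_{N+1}\|-2\gamma\le K\delta$. Letting $\gamma\to0$ gives the third.

**Step 3: the consequence of accuracy.** Keep only the first occurrences of finite labels among $y_1,\dots,y_N$, and renumber them $1,\dots,n$ in order. The output keeps the index $N+1$. By (3.8) we obtain a strictly lower triangular $n\times n$ matrix $V$ and a functional $o(\tau)=\sum_lV_{N+1,l}\tau_l$.

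Let $h$ be $p_{N+1}$ or $q_{N+1}-M^4$. By (3.11), $\|(\zeta_0-\zeta)h\|\le1$. Dividing by $\zeta_0-\zeta$ as a power series shows that the coefficients of $h$ are at most $\sqrt M$ in modulus. Hence

$$|h(\zeta_0)|=O(M^{3/2}),\qquad|h(\zeta_0)-h(1)|=O(\beta M^{5/2}).$$

By (3.9), $a_{N+1}=1+O(1/M)$.

For (P1), (3.11) gives $m|v_{N+1}|\le\varepsilon'$. For (P2) it gives $\sqrt m\,|v_{N+1}|\le3\varepsilon'$. In both cases $|v_{N+1}|\le1/8$. Put $\bar\tau_i=mv_i$. The first coordinate of (3.8) now yields

$$o(\bar\tau)=a_{N+1}/2-v_{N+1}\ge1/4.\tag{3.14}$$

**Step 4: the consequence of reproducibility.** By (3.11), no element of the compact convex set $\mathcal K$ satisfies both (3.10) and $\langle\Sigma y_{N+1},y_{N+1}\rangle\ge K^2\delta^2$. Strict separation gives nonnegative multipliers such that, on $\mathcal K$,

$$\lambda_0\big(\langle\Sigma y_{N+1},y_{N+1}\rangle-K^2\delta^2\big)+\sum_{i=1}^n\lambda_i\langle\Sigma f_i,y_i\rangle+\sum_{i=1}^n\frac{\mu_i}2\big(\langle\Sigma y_i,y_i\rangle-\langle\Sigma f_i,f_i\rangle\big)<0.$$

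Taking $\Sigma=0$ shows that $\lambda_0>0$, so we normalize $\lambda_0=1$. Since the inequality is strict, we may take every $\lambda_i>0$.

For nonzero $\ell\in X_1$, the operator $\ell\otimes\ell$ divided by $16\delta^{-2}\langle\ell,x^\circ\rangle^2+M^{10}\|\ell\|^2$ belongs to $\mathcal K$. With $\Delta=KM^5\delta$, we obtain

$$\langle\ell,y_{N+1}\rangle^2+\sum\lambda_i\langle\ell,f_i\rangle\langle\ell,y_i\rangle+\sum\frac{\mu_i}2\big(\langle\ell,y_i\rangle^2-\langle\ell,f_i\rangle^2\big)\le16K^2\langle\ell,x^\circ\rangle^2+\Delta^2\|\ell\|^2.\tag{3.15}$$

Put $w=\lambda+\mu$. Take $\ell$ to be the first coordinate vector. Since $\Delta\le1$, we get $\sum(m\lambda_i+\frac38\mu_i)v_i^2\le5K^2$. Hence

$$\|\bar\tau\|_w=O(K\sqrt m),\qquad\|\bar\tau\|_\mu=O(Km).\tag{3.16}$$

**Step 5: application of Lemma 2.5.** Put $\Gamma=M^7$, $d(i,l)=\|y_i-y_l\|$ and

$$\rho_i=\min\Big\{\|y_i-x^*\|,\ \min_l\big(d(i,l)+w_l^{-1/2}\big)\Big\}.$$

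Then $\rho$ is positive and $1$-Lipschitz, and $w_i\le\rho_i^{-2}$. We have $\mathrm{Lip}\,\bar\tau\le1$ and $|\bar\tau_i|\le\|y_i-x^*\|$. Together with (3.16), this gives $|\bar\tau|\le\Gamma\rho$.

Let $\tilde f_i=(1-\zeta)\pi_i+\omega_i$ be the $\pi$-component of $f_i$. Define

$$\|\tau\|_*=\min\{\|\ell\|:\ell\in\mathcal P^{N+1},\ \langle\ell,\tilde f_i\rangle=\tau_i\text{ for }1\le i\le n\}.$$

*Condition (a).* The first inequality holds because $\|\tilde f_i-\tilde f_l\|\le3d(i,l)$.

For the second, regard $\tau$ as a function of the labels and extend it by $\tau(x^*)=0$. Its Lipschitz constant is then at most $\kappa=\mathrm{Lip}\,\tau+\max_i|\tau_i|/\rho_i$. In the notation and numbering of (3.7), define $b\in\mathbb R^{N+1}$ by

$$\eta D_ib_i=\tau(y_i)-\sum_l\theta_l\tau(y_l)$$

for finite labels with $i\le N$ and $D_i>0$. Put $b_i=0$ otherwise. Then $|b_i|\le\kappa/\eta$, and $\langle b,\omega_i\rangle=\tau(y_i)$ by induction.

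Since $\tilde f_i(1)=\omega_i$, the functional $\pi\mapsto\langle b,\pi(1)\rangle$ is admissible in the definition of $\|\tau\|_*$. Its norm is at most $\sqrt{N+2}\,\|b\|\le\Gamma\kappa$. This proves (a), and shows that $\|\cdot\|_*$ is a Euclidean norm on all of $\mathbb R^n$.

*Condition (b).* The dual norm of $\varphi\in\mathbb R^n$ is $\|f\|$, where $f=\sum\varphi_i\tilde f_i=\sum_kf^{(k)}\zeta^k$. By (3.8), $V^{\mathsf T}\varphi$ corresponds to $-\sum\varphi_i\pi_i$. The $k$th coefficient of this polynomial is $\sum_{l>k}f^{(l)}$. So the dual inner product of $V^{\mathsf T}\varphi$ with $\varphi$ is

$$\sum_{l>k}\langle f^{(l)},f^{(k)}\rangle=\tfrac12\big(\|f(1)\|^2-\|f\|^2\big)\ge-\tfrac12\|f\|^2.$$

Passing to the adjoint gives (b).

*Condition (c).* Use the minimizing $\ell$ in (3.15). It satisfies $\langle\ell,x^\circ\rangle=0$, $\langle\ell,y_i\rangle=-(V\tau)_i$ and $\langle\ell,y_{N+1}\rangle=-o(\tau)$. Hence

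$$o(\tau)^2\le\langle V\tau,\tau\rangle_\lambda+\tfrac12\|\tau\|_\mu^2-\tfrac12\|V\tau\|_\mu^2+\Delta^2\|\tau\|_*^2.$$

Adding $\frac12\|\tau+V\tau\|_\mu^2$ to the right side gives (c).

Finally, let

$$Q=\Big\lfloor\min\Big\{\Gamma,\ \frac{\log(1/\delta)}{30\log\Gamma}\Big\}\Big\rfloor.$$

The assumption on $\delta$ gives $Q\ge2\log_2\Gamma$ for small $\varepsilon$, and $\Delta\le\Gamma\delta\le\Gamma^{-20(Q+2)}$. Lemma 2.5, (3.14) and (3.16) now yield

$$\tfrac18\le O\big(Km\sqrt N\log t\big)+O\big(K\sqrt{mN/Q}\,\log^2t\big).$$

Since $m\asymp1/t$, the number $N$ is at least a constant multiple of $K^{-2}\min\{t^2/\log^2t,\ tQ/\log^4t\}$. This is the required bound. □

## 4 Applications

Throughout this section $H$ is infinite-dimensional, $K\ge2$ is fixed, and $\varepsilon$ is sufficiently small in terms of $K$.

A $K$-Lipschitz method satisfies (2.2) for every $\delta$. Letting $\delta\to0$ in Theorem 3.2 gives the following.

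**Theorem 4.1** *Every deterministic method for* (P2) *that satisfies* (2.1) *and whose output is $K$-Lipschitz in $u$ uses at least a constant multiple of $K^{-2}\varepsilon^{-4}/\log^2(1/\varepsilon)$ evaluations. Iteration* (3.2) *has these properties with $O(\varepsilon^{-4}\log(1/\varepsilon))$ evaluations.*

Accuracy alone needs only $O(t\log t)$ evaluations, by (3.1). For (P1) with $C=H$ it needs only $O(t)$ [19]. The next result shows that every such fast method amplifies perturbations whose size is only quasi-polynomially small in $\varepsilon$.

**Theorem 4.2** *Let $j\in\{1,2\}$, $t=\varepsilon^{-j}$ and $1\le b\le t/\log^3t$. Put $\delta=\exp(-2c_1^{-1}K^2b\log^5t)$. If a deterministic method for* (P$j$) *satisfies* (2.1) *with at most $bt$ evaluations, then there are an instance and points $u,u'$ within distance $1$ of $\Omega$ such that*

$$\|u-u'\|\le\delta,\qquad\|\mathcal Mu-\mathcal Mu'\|>K\delta.$$

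*Proof* For this $\delta$, the lower bound in Theorem 3.2 exceeds $bt$. □

An equilibrium problem can take the place of the fixed point problem.

**Theorem 4.3** *The bounds of Theorem 3.2 for $N_2$ remain valid if* (P2) *is restricted to $F=0$, and also if it is restricted to $S=I$.*

*Proof* The proof above already has $F=0$. For $S=I$, take $F(x,y)=\frac12\mathrm{dist}(y,Y)^2-\frac12\mathrm{dist}(x,Y)^2$. Then $\mathrm{EP}(F)=Y$ and $\|x-T_1x\|=\frac12\mathrm{dist}(x,Y)$. Since $k_0\ge2$, accuracy again gives $\mathrm{dist}(\mathcal Mu,Y)\le\varepsilon'$, and the proof is unchanged. □

**Remark 4.4** If $A$ is $1$-inverse-strongly monotone, then $T=\frac13(S+T_1+P_C(I-A))$ is nonexpansive. The Halpern iterates $x_0=u$, $x_{k+1}=\frac1{k+2}u+\frac{k+1}{k+2}Tx_k$ are nonexpansive in $u$. If $p\in\Omega$ and $\|u-p\|\le1$, then $\|x_k-p\|\le1$ and $\|x_k-Tx_k\|\le2/(k+1)$ [18]. Hence

$$\mathrm{res}(x_k)^2\le6\langle x_k-Tx_k,x_k-p\rangle\le12/(k+1).$$

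So $O(\varepsilon^{-2})$ evaluations suffice, with $K=1$ and for every $\delta$. By Theorem 4.1, passing to the monotone Lipschitz operators of [5, 6] squares this cost, up to logarithms.

**Remark 4.5** Theorem 3.2 leaves a gap of order $\log^5t$. It does not treat $\log(1/\delta)<\log^3(1/\varepsilon)$, randomized methods, or spaces of fixed finite dimension.
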